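# SHARP THRESHOLDS FOR THE NUMBER OF LOAD CASES IN WORST-CASE COMPLIANCE DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the least volume of an isotropic linear elastic structure, in two or three space dimensions, whose compliance stays below a given bound for every surface load in a centered ellipsoid of dimension $n\ge2$. We ask how many optimally chosen load cases determine this volume up to a factor $\rho$, uniformly over all design domains that strictly satisfy the constraint when full. If no length scale is imposed, the answer changes abruptly at an explicit constant $\kappa$ given by the Hashin–Shtrikman moduli. In three dimensions with Poisson's ratio $0.3$, it equals $21/8$. For $\rho\ge\kappa$, $n$ load cases suffice. For every $1<\rho<\kappa$ the required number is exponential in $n$, and for fixed $n$ it has the exact order $(\rho-1)^{-(n-1)/2}$. If the shapes must be unions of balls of a given radius, the threshold is $\rho=n$: a number of load cases depending only on $n$ guarantees this factor, and no such number guarantees a smaller one.

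**Key words.** worst-case shape optimization, multiple loads, compliance, Hashin–Shtrikman bounds, minimal thickness

**MSC codes.** 49Q10, 74P05, 74Q20, 90C17, 90C34

## 1. Introduction.

A structure that must withstand a continuum of loads is commonly designed against a finite list of them. Caubet, Dambrine, Gargantini, and Maynadier [6] prove that this multiscenario approach converges. They also argue that it suffers from the curse of dimensionality, because a polyhedron within distance $\epsilon$ of a smooth convex body in $\mathbb R^n$ needs about $\epsilon^{-(n-1)/2}$ vertices. That count concerns the set of loads, however, and a few well-chosen loads might capture the optimal volume while approximating the set poorly. This paper determines when they do.

**Problem statement.** Let $d\in\{2,3\}$ and $A\xi=2\mu\xi+\lambda(\operatorname{tr}\xi)I$, with $\mu>0$ and $d\lambda+2\mu>0$. Symmetric $d\times d$ matrices carry the inner product $A\xi:\xi'$ and its norm $|\cdot|_A$. The strain of a displacement $u$ is $e(u)$.

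Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain, let $\Gamma_{\rm D},\Gamma_{\rm N}$ be disjoint nonempty relatively open parts of $\partial D$, and let $H=\mathrm H^1_{\Gamma_{\rm D}}(D)^d$. For a *density* $\theta\in \mathrm L^\infty(D;[0,1])$ and a load $g\in \mathrm L^2(\Gamma_{\rm N})^d$, set

$$a_\theta(u)=\int_D\theta\,|e(u)|_A^2,\qquad \mathcal C(g,\theta)=\sup_{u\in H}\Big(2\int_{\Gamma_{\rm N}}g\cdot u-a_\theta(u)\Big).\tag{1.1}$$

We identify sets with their indicator functions and write $a_\theta(u,v)$ for the bilinear form. Until section 4, the *shapes* are the Lipschitz domains $\Omega\subset D$ that coincide with $D$ near $\overline{\Gamma_{\rm D}\cup\Gamma_{\rm N}}$. For these, (1.1) is the usual compliance without body force.

A *design problem of dimension* $n\ge2$ consists of $(D,\Gamma_{\rm D},\Gamma_{\rm N})$, a centered solid ellipsoid $\mathcal G\subset \mathrm L^2(\Gamma_{\rm N})^d$ of dimension $n$, and a bound $\tau>\max_{g\in\mathcal G}\mathcal C(g,D)$. For $S\subset\mathcal G$, let

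$$V(S)=\inf\{|\Omega| : \mathcal C(g,\Omega)\le\tau\ \text{ for all } g\in S\},\qquad V_N=\sup_{S\subset\mathcal G,\ \#S\le N}V(S).$$

Thus $V_N\le V(\mathcal G)$ is the best estimate of the worst-case volume that $N$ load cases can give. We study

$$N(n,\rho)=\inf\{N\ge1 : V(\mathcal G)\le\rho V_N\ \text{ in every design problem of dimension } n\}.$$

**State of the art.** Worst-case compliance design is studied in [7, 8], and for trusses under ellipsoidal loads in [5]. The result closest to ours is [6, Theorem 2.7]. It gives convergence of the multiscenario optimizers along subsequences, under a uniform cone condition and without a rate.

For convex semi-infinite programs, duality gives exact finite reductions [20], but shape optimization is not convex. For nonconvex programs, [21] gives rates in terms of the mesh size for a fixed problem, and [3] examines how random sampling deteriorates in high dimension. Guarantees for optimally selected scenarios with linear objectives appear in [9]. We know of no earlier lower bound for optimally chosen load cases in shape optimization.

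The gap between the Voigt and Hashin–Shtrikman bounds [11] is classical, as is the attainment of the latter by laminates [10]. Tyburec, Stingl, and Ma [22] recently compared the two resulting relaxations in plane stress and showed that the Voigt set is the convex hull of the Hashin–Shtrikman set. We show that this gap governs the number of load cases.

**Contribution and organization of the paper.** Define

$$\kappa=\max\left\{\frac{d(\lambda+2\mu)}{2(d-1)\mu},\ \frac{d(d+2)(\lambda+2\mu)}{d^2(\lambda+2\mu)-4\mu}\right\}.\tag{1.2}$$

The two entries are the ratios of the Voigt bound to the Hashin–Shtrikman upper bound for the bulk and shear moduli of a porous solid of vanishing density. Sections 2 and 3 prove, respectively, the upper and lower bounds in

$$\frac n\rho\le N(n,\rho)\le n\qquad\text{if }\rho\ge\kappa,$$

$$\max\Big\{e^{c_\rho n},\ \frac{c_n}{(\rho-1)^{(n-1)/2}}\Big\}\le N(n,\rho)\le\Big(\frac{C}{\rho-1}\Big)^{(n-1)/2}\qquad\text{if }1<\rho<\kappa.$$

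The bound $e^{c_\rho n}$ holds for $n\ge n_0(\rho)$. All constants are positive and may depend on $d,\lambda,\mu$. Section 4 shows that under a minimal thickness constraint, $N(n,\rho)$ is finite exactly when $\rho\ge n$.

These results concern optimal volumes: a shape optimized for the selected loads need not be feasible for $\mathcal G$. The design domains in the lower bounds depend on $n$ and $\rho$, and in section 4 also on $N$.

## 2. Upper bounds on the number of load cases.

Here we normalize $\tau=1$ and write $\mathcal G=\{g(x):|x|\le1\}$, where $g(x)=\sum_i x_ig_i$.

### 2.1. Densities and their realization by shapes.

The map $Lu=(\int_{\Gamma_{\rm N}}g_i\cdot u)_i$ sends $H$ onto $\mathbb R^n$, since traces are dense in $\mathrm L^2(\Gamma_{\rm N})^d$. Define a symmetric matrix $X_\theta$ by

$$y\cdot X_\theta y=\inf\{a_\theta(u):u\in H,\ Lu=y\}-|y|^2.$$

The map $\theta\mapsto X_\theta$ is concave and nondecreasing for the matrix order, and

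$$\mathcal C(g(x),\theta)=\sup_y\,(2x\cdot y-|y|^2-y\cdot X_\theta y).$$

Taking $y=x$ gives

$$x\cdot X_\theta x\ge1-\mathcal C(g(x),\theta)\qquad\text{for }|x|=1.\tag{2.1}$$

Consequently, $\theta$ satisfies the constraint on $\mathcal G$ if and only if $X_\theta\succeq0$, and does so strictly if and only if $X_\theta\succ0$. In particular $X_D\succ0$.

For a unit vector $\nu$, let $\Pi(\nu)$ be the $A$-orthogonal projection onto the symmetrized products $\{\alpha\odot\nu:\alpha\in\mathbb R^d\}$. Its average $\overline\Pi$ over the sphere is isotropic and has trace $d$. Its eigenvalues on hydrostatic and on trace-free matrices are therefore

$$p_h=\frac{|\Pi(\nu)I|_A^2}{|I|_A^2}=\frac{d\lambda+2\mu}{d(\lambda+2\mu)},\qquad p_s=\frac{2(d-p_h)}{(d-1)(d+2)}.$$

With $p=\max\{p_h,p_s\}$, formula (1.2) reads $\kappa=1/(1-p)$. The trace gives $p\ge2/(d+1)$, so $\kappa\ge2$.

We use two classical facts about mixtures of $A$ and $\delta A$, with $0<\delta<1$; see [10] and [1, Chapters 1–2]. First, for each proportion $\varphi\in[0,1]$ of the phase $A$, a laminate has the effective tensor

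$$A^*(\varphi)=A\Big[I-(1-\varphi)\big((1-\delta)^{-1}I-\varphi\overline\Pi\big)^{-1}\Big]\succeq\frac{\varphi(1-p)}{1-\varphi p}\,A.\tag{2.2}$$

Second, for measurable $\varphi$, the field $A^*(\varphi)$ is the H-limit of two-phase layouts whose strong phases have volumes tending to $\int_D\varphi$. The compliances converge along such a sequence.

**Lemma 2.1.** *If $X_\theta\succeq0$, then $V(\mathcal G)\le\kappa\int_D\theta$.*

*Proof.* Replacing $\theta$ by $(1-s)\theta+s$ and letting $s\to0$ at the end, we may assume $X_\theta\succ0$. Fix $\eta\in(0,1)$. For a cube $Q$, let $Q'$ be the concentric closed cube with $|Q\setminus Q'|=\eta|Q|$. By Korn's inequality, every $\mathrm H^1$ field $u$ on $Q\setminus Q'$ has an extension $\tilde u$ to $Q$ with

$$\delta\,a_Q(\tilde u)\le a_{Q\setminus Q'}(u),\tag{2.3}$$

where $\delta=\delta(\eta)\in(0,1)$ is independent of the size of $Q$ [19, Chapter I].

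Use this $\delta$ and $\varphi=\min\{1,\kappa\theta\}$. By (2.2), $A^*(\varphi)\succeq\theta A$. Hence there is a set $F\subset D$ with $|D\setminus F|<\kappa\int\theta+\eta$ such that $\theta'=1-(1-\delta)1_F$ strictly satisfies the constraint on $\mathcal G$. Compliance is continuous under convergence in measure of uniformly bounded and uniformly elliptic coefficients. We may thus take $F$ to be a finite union of nonoverlapping closed cubes $Q_i\subset D$.

The set $\Omega=D\setminus\bigcup Q_i'$ is a shape of volume at most $\kappa\int\theta+\eta+\eta|D|$. Given $u\in H$, redefine it in the holes using (2.3). The resulting field has the same trace on $\partial D$ and satisfies $a_{\theta'}(\tilde u)\le a_\Omega(u)$. So $\mathcal C(g,\Omega)\le\mathcal C(g,\theta')$ for all $g$. Let $\eta\to0$. ∎

### 2.2. Main upper bounds.

**Theorem 2.2.** *In every design problem there is an orthonormal basis $(x_i)$ of $\mathbb R^n$ such that $V(\mathcal G)\le\kappa V(\{g(x_1),\dots,g(x_n)\})$. Hence $N(n,\rho)\le n$ for $\rho\ge\kappa$.*

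*Proof.* The convex problem $v=\inf\{\int\theta:X_\theta\succeq0\}$ has the strictly feasible point $\theta=1$. By Lagrange duality, some matrix $Z\succeq0$ satisfies $\int\theta\ge v+\operatorname{tr}(ZX_\theta)$ for all densities. Let $(x_i)$ be an orthonormal eigenbasis of $Z$. If $\Omega$ is feasible for the loads $g(x_i)$, then (2.1) gives $\operatorname{tr}(ZX_\Omega)\ge0$, so $|\Omega|\ge v$. Lemma 2.1 gives $V(\mathcal G)\le\kappa v$. ∎

Smaller factors require more care, because the margin by which $D$ satisfies the constraint can be arbitrarily small. We remove this margin by a maximal determinant normalization, as in [13], and then use a lattice with random rounding, as in [16].

**Theorem 2.3.** *There is $C=C(\kappa)$ such that $N(n,\rho)\le(C/(\rho-1))^{(n-1)/2}$ for all $n\ge2$ and $1<\rho<\kappa$.*

*Proof.* We may assume $V=V(\mathcal G)>0$. Let $\mathcal X$ be the closure of the set of symmetric matrices $X$ such that $X\preceq X_\theta$ for some density with $\int\theta\le2V$. This set is convex and bounded above by $X_D$. Mixing a nearly optimal shape with a small multiple of $1_D$ shows that it contains a positive definite matrix. Let $Y$ maximize the determinant among its positive semidefinite elements. The first-order condition is

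$$\operatorname{tr}(Y^{-1}X)\le n\qquad\text{for all }X\in\mathcal X.$$

Put $t=(1-1/\rho)/(2\kappa)$ and $h=2\sqrt t<1$. Let $\Lambda$ consist of the points $y\in(h/\sqrt n)\mathbb Z^n$ with $\big||y|-1\big|\le h$. The lattice cubes centered at these points lie in the shell $\big||y|-1\big|\le3h/2$. Since the unit ball has volume at most $(2\pi e/n)^{n/2}$,

$$\#\Lambda\le3n(5/2)^{n-1}(2\pi e)^{n/2}h^{1-n}\le(C/(\rho-1))^{(n-1)/2}.$$

Choose $S=\{g(Y^{-1/2}y/|Y^{-1/2}y|):y\in\Lambda\}$.

Let $\Omega$ be feasible for $S$, with $|\Omega|\le V$. The matrix $X=Y^{-1/2}X_\Omega Y^{-1/2}$ has trace at most $n$, and $y\cdot Xy\ge0$ on $\Lambda$ by (2.1). Suppose that its least eigenvalue is $-\alpha<0$, with unit eigenvector $x$. Round the coordinates of $x$ independently and without bias to neighboring lattice values. This gives a random $y\in\Lambda$ with mean $x$ and covariance $\Sigma\preceq(t/n)I$. Since $X+\alpha I\succeq0$,

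$$0\le\mathbb E\,y\cdot Xy\le-\alpha+\operatorname{tr}\big((X+\alpha I)\Sigma\big)\le-\alpha+t(1+\alpha).$$

Thus $(1-t)X_\Omega+tY\succeq0$, which also holds if $X\succeq0$.

For $t'\in(t,1)$ the matrix $(1-t')X_\Omega+t'Y$ is positive definite. Hence $(1-t')X_\Omega+t'X_\theta\succ0$ for some $\theta$ with $\int\theta\le2V$. Keeping $\Omega$ solid, we now realize the density $\theta''=(1-t')1_\Omega+t'\theta$, which is feasible by concavity. The proof of Lemma 2.1 uses the proportion $\min\{1,\kappa\theta''\}$, so it gives

$$V\le\int_D\min\{1,\kappa\theta''\}\le|\Omega|+2\kappa t'V.$$

Letting $t'\to t$ yields $|\Omega|\ge V/\rho$. ∎

## 3. Lower bounds on the number of load cases.

We build a design domain made of many cavities in a thin clamped casing. Against a limited list of loads, one can fill a random selection of cavities, which uses material as efficiently as the Voigt bound allows. Against all loads, the material must be spread thinly over many cavities, and the Hashin–Shtrikman bound applies. This resembles the distinction between "for each" and "for all" guarantees in the sketching of quadratic forms [2].

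### 3.1. Prescribing displacements by means of loads.

Let $P\subset D$ be a Lipschitz domain that coincides with $D$ near $\overline{\Gamma_{\rm N}}$ and near some point of $\Gamma_{\rm D}$. Assume that every field in $\mathrm H^1(P)^d$ vanishing on $\Gamma_{\rm D}\cap\partial P$ extends to an element of $H$. Call $w\in H$ a *response* to $g\in\mathrm L^2(\Gamma_{\rm N})^d$ if $a_P(w,v)=\int_{\Gamma_{\rm N}}g\cdot v$ for all $v\in H$. Every load has a response. Completing the square gives, for measurable $\Omega\subset D$,

$$\mathcal C(g,\Omega\cup P)=a_P(w)-\Delta_\Omega(w),\qquad \Delta_\Omega(w)=\inf_{v\in H}\big(a_P(v)+a_{\Omega\setminus P}(w+v)\big).\tag{3.1}$$

The function $\Delta_\Omega^{1/2}$ is a seminorm bounded by $a_{\Omega\setminus P}^{1/2}$. The next lemma is a Runge approximation property, proved by the duality argument of Lax [14].

**Lemma 3.1.** *The responses are dense in $H$ for the seminorm $a_{D\setminus P}^{1/2}$.*

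*Proof.* Let $f(v)=\int_{D\setminus P}\sigma:e(v)$, with $\sigma\in\mathrm L^2$, vanish on all responses. We must show that $f=0$. Fields vanishing on $P$ are responses to the zero load. So $f$ depends only on $v|_P$, and $f=a_P(u,\cdot)$ for some $u\in H$. Testing with a response to $g$ gives $\int_{\Gamma_{\rm N}}g\cdot u=0$ for every $g$, so $u=0$ on $\Gamma_{\rm N}$.

Moreover, $a_P(u,v)=0$ whenever $v$ vanishes on $D\setminus P$. The extension of $u|_P$ by zero across a small piece of $\Gamma_{\rm N}$ is therefore a weak solution of the Lamé system on a connected open set. It is analytic and vanishes on an open subset. Hence $u|_P=0$ and $f=0$. ∎

Let $B$ be the ball of unit volume centered at the origin. For measurable $\omega\subset B$, put

$$W_\omega(u)=\inf_{v\in\mathrm H^1_0(B)^d}a_\omega(u+v).$$

Let $\mathcal U$ be a finite-dimensional space of polynomial solutions of $\operatorname{div}Ae(u)=0$ on which $\|u\|=a_B(u)^{1/2}$ is a norm.

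**Proposition 3.2.** *For each such $\mathcal U$ and each $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $u_1,\dots,u_m:\mathbb R^n\to\mathcal U$ be linear, let $T(x)=\sum_j\|u_j(x)\|^2$, and let $R$ be a quadratic form with $0\le R(x)<T(x)$ for $x\ne0$. Then there are a design problem of dimension $n$ and a linear isomorphism $x\mapsto g(x)$ from $\mathbb R^n$ onto the span of $\mathcal G$ such that:*

*(a) If $S\subset\mathcal G$ and $J\subset\{1,\dots,m\}$ satisfy $\sum_{j\in J}\|u_j(x)\|^2\ge R(x)$ whenever $g(x)\in S$, then $V(S)\le\#J+\varepsilon m$.*

*(b) If $\mathcal C(g,\Omega)\le(1+\delta)\tau$ on $\mathcal G$, there are sets $\omega_j\subset B$ with $\sum_j|\omega_j|\le|\Omega|$ and*

$$\sum_jW_{\omega_j}(u_j(x))\ge R(x)-\varepsilon T(x)\qquad\text{for all }x\in\mathbb R^n.$$

*Proof. Step 1: one cell.* Take as design domain a ball $B^+$, concentric with $B$ and slightly larger, of radius less than $1$. It is loaded on a small cap $\gamma$ around the pole in the direction $\mathbf e_d$ and clamped elsewhere. Let $P=B^+\setminus\overline B$. For $u\in\mathcal U$ and $v\in H$, integration by parts and the Korn and trace inequalities give

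$$|a_B(u,v)|=\Big|\int_\gamma Ae(u)\nu\cdot v-a_P(u,v)\Big|\le C_{\mathcal U}\big(|\gamma|^{1/2}+|P|^{1/2}\big)\|u\|\,a_{B^+}(v)^{1/2}.$$

The constant is uniform as $\gamma$ and $P$ shrink, since a hemisphere remains clamped.

The quantity $\Delta_\omega(u)$ depends only on $u|_B$, so it is defined for $u\in\mathcal U$. We have

$$\Delta_B(u)=\inf_{v\in H}\big(\|u\|^2+2a_B(u,v)+a_{B^+}(v)\big).$$

Choose $\gamma$ and $P$ so that $|P|\le\varepsilon/2$ and $\Delta_B(u)\ge(1-\varepsilon/12)\|u\|^2$. Restricting $v$ to $\mathrm H^1_0(B)^d$ also gives $\Delta_\omega(u)\le W_\omega(u)\le\|u\|^2$.

Apply Lemma 3.1 to a basis of $\mathcal U$, cut off near $\partial B^+$. We obtain loads $g_u$ and responses $w_u$, linear in $u$, with $a_B(w_u-u)/\|u\|^2$ as small as we wish. Put $c(u)=a_P(w_u)$. By (3.1), we can arrange that, for all $u\in\mathcal U$ and $\omega\subset B$,

$$\mathcal C(g_u,P)=c(u),\qquad\mathcal C(g_u,B^+)\le c(u)-(1-\tfrac\varepsilon6)\|u\|^2,\tag{3.2}$$

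$$\mathcal C(g_u,P\cup\omega)\ge c(u)-W_\omega(u)-\tfrac\varepsilon3\|u\|^2.\tag{3.3}$$

By (3.2), $u\mapsto g_u$ is injective. Fix $K$ with $c(u)\le K\|u\|^2$, and set $\delta=\varepsilon/(3K+3)$.

*Step 2: a chain of cells.* Place $m$ copies of $B^+$ at the points $3j\mathbf e_1$. Join their centers by a cylinder of radius $r$ to obtain a Lipschitz domain $D$. Let $\Gamma_{\rm N}$ be the union of the caps, and clamp the rest of $\partial D$. Let $g(x)$ equal $g_{u_j(x)}$ on the $j$th cap. This map is injective because $T$ is positive definite. Put $C_0(x)=\sum_jc(u_j(x))$.

Let $\Omega_J$ be $D$ with the copies of $\overline B$ of index $j\notin J$ removed. Discarding the energy of the connecting tubes bounds its compliance by a sum of cell compliances, with the tube mouths unclamped. As $r\to0$, the corresponding displacement spaces on $P$ and $B^+$ decrease to those of Step 1. The energies are coercive on the largest of these spaces, so the solutions and compliances converge. The convergence is uniform on the unit ball of $\mathcal U$. For small $r$, (3.2) therefore gives

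$$|\Omega_J|\le\#J+\varepsilon m,\qquad\mathcal C(g(x),\Omega_J)\le C_0(x)+\tfrac\varepsilon3T(x)-\sum_{j\in J}\|u_j(x)\|^2.\tag{3.4}$$

Define $Q=C_0+\frac\varepsilon3T-R$, $\tau=1$, and $\mathcal G=\{g(x):Q(x)\le1\}$. With $J=\{1,\dots,m\}$, (3.4) gives $0\le\mathcal C(g(x),D)<Q(x)$ for $x\ne0$. So this is a design problem, and (a) follows from (3.4).

For (b), let $\omega_j$ be the part of $\Omega$ in the $j$th copy of $B$. The fields of Step 1 extend by zero into the tubes, so (3.3) gives

$$C_0(x)-\sum_jW_{\omega_j}(u_j(x))-\tfrac\varepsilon3T(x)\le\mathcal C(g(x),\Omega)\le(1+\delta)Q(x).$$

Since $\delta Q\le\delta(K+1)T=\frac\varepsilon3T$, this proves (b). ∎

### 3.2. The stiffness of a partly filled cavity.

Let $E$ be the space of hydrostatic matrices if $p=p_h$, and the space of trace-free symmetric matrices otherwise. Let $\xi_1,\dots,\xi_q$ be an $A$-orthonormal basis of $E$. We identify a matrix $\xi$ with the field $z\mapsto\xi z$. Since $E$ is invariant under rotations, $\sum_l|\Pi(\nu)\xi_l|_A^2$ is independent of $\nu$ and equals its average $qp$. Thus

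$$\sum_{l=1}^q|\xi_l-\Pi(\nu)\xi_l|_A^2=q/\kappa\qquad\text{for every unit vector }\nu.\tag{3.5}$$

The usual Hashin–Shtrikman bound concerns periodic fields, whereas $W_\omega$ has a rigid wall. The next lemma shows that the wall does not help at low density. Its interior estimate is the classical Fourier argument [18].

**Lemma 3.3.** *For every $\eta>0$ there is $\vartheta\in(0,1)$ such that $\sum_lW_\omega(\xi_l)\le q(1/\kappa+\eta)|\omega|$ whenever $|\omega|\le\vartheta$.*

*Proof.* Let $s(z)=\operatorname{dist}(z,\partial B)$, and fix an integer $M\ge2$. For some $h\in\{2^{-M-1},\dots,2^{-2M}\}$, the layer $\{h<s\le2h\}$ contains at most the fraction $1/M$ of $\omega$. Put $\omega'=\omega\cap\{s>h\}$.

Near the wall, take $\nu=z/|z|$, write $\Pi(\nu)\xi_l=\alpha_l(\nu)\odot\nu$, and set $v_l'=s\,\alpha_l(\nu)$. Since $\nabla s=-\nu$, (3.5) gives

$$\sum_l|\xi_l+e(v_l')|_A^2\le q/\kappa+Ch\qquad\text{on }\{s\le2h\}.$$

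For the interior, regard $(-1,1)^d\supset\overline B$ as a torus. Let $v_l''$ be the periodic field of zero mean for which $-e(v_l'')$ is the $A$-orthogonal projection of $1_{\omega'}\xi_l$ onto periodic strains. This projection acts by $\Pi(k/|k|)$ on each nonzero frequency $k$. Parseval's identity and (3.5) give

$$\sum_l\int_{\omega'}|\xi_l+e(v_l'')|_A^2\le\sum_l\int_{(-1,1)^d}|1_{\omega'}\xi_l+e(v_l'')|_A^2\le\frac q\kappa|\omega'|+q|\omega|^2.$$

Since $\mathrm H^1$ embeds in $\mathrm L^3$, we also have $\|v_l''\|_{\mathrm L^2}\le C\|1_{\omega'}\|_{\mathrm H^{-1}}\le C|\omega|^{2/3}$.

Take $0\le\zeta\le1$ with $\zeta=1$ on $\{s\le h\}$, $\zeta=0$ on $\{s\ge2h\}$, and $|\nabla\zeta|\le1/h$. The field $v_l=\zeta v_l'+(1-\zeta)v_l''$ belongs to $\mathrm H^1_0(B)^d$. On $\{s>h\}$, the strain $\xi_l+e(v_l)$ differs from $(1-\zeta)(\xi_l+e(v_l''))$ by a term supported in the layer and bounded by $C+C|v_l''|/h$. Minkowski's inequality yields

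$$\Big(\sum_lW_\omega(\xi_l)\Big)^{1/2}\le|\omega|^{1/2}\Big[\Big(\frac q\kappa+C2^{-M}+q|\omega|\Big)^{1/2}+\frac C{\sqrt M}+C4^M|\omega|^{1/6}\Big].$$

Choose $M$ large and then $\vartheta$ small. ∎

Let $u_0(z)=z/|I|_A$. Then $\|u_0\|=1$, and $W_\omega(u_0)\le|\omega|$ for every $\omega$.

**Lemma 3.4.** *There is $c_1\in(0,1)$ such that $W_\omega(u_0)\le(1-c_1)^2|\omega|$ whenever $|\omega|\le2/3$.*

*Proof.* The divergence has a bounded right inverse from mean-zero $\mathrm L^2(B)$ to $\mathrm H^1_0(B)^d$. Choose $v$ with $\operatorname{div}v=|\omega|-1_\omega$ and $a_B(v)\le C|\omega|$. Since $Ae(u_0)=c_0I$ with $c_0>0$, we get $a_\omega(u_0,v)=-c_0|\omega|(1-|\omega|)$. For $t>0$ it follows that $a_\omega(u_0+tv)\le(1-\frac23c_0t+Ct^2)|\omega|$. Take $t$ small. ∎

### 3.3. Main lower bounds.

The following theorem shows that the constant of Theorem 2.2 is sharp. It remains so if the worst-case design may exceed the bound $\tau$ by a small relative amount independent of $n$.

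**Theorem 3.5.** *Let $1<\rho<\kappa$. There are $c_\rho,\delta>0$ such that, for all sufficiently large $n$, some design problem of dimension $n$ satisfies*

$$\inf\{|\Omega|:\mathcal C(g,\Omega)\le(1+\delta)\tau\text{ on }\mathcal G\}>\rho V_N\qquad\text{for all }N\le e^{c_\rho n}.$$

*In particular, $N(n,\rho)>e^{c_\rho n}$.*

*Proof.* Choose $\eta\in(0,1/4)$ with $1-4\eta>\rho(1+\eta)(1/\kappa+\eta)$, and take $\vartheta$ from Lemma 3.3. Set

$$M=2/\eta,\qquad M'=\lceil64M/\eta^2\rceil,\qquad\beta=\eta\vartheta/(2\kappa),\qquad\varepsilon=\eta\beta/M'.$$

These numbers do not depend on $n$. Let $k=\lceil n/q\rceil$, $m=M'k$, and $\ell=\lceil\beta k\rceil$. Then $\ell\le m$ and $\varepsilon m\le\eta\ell$.

*Step 1: the design problem.* We claim that there are $b_1,\dots,b_m\in\{-1,1\}^k$ with

$$\frac1m\sum_j\min\{(b_j\cdot y)^2,M\}\ge1-\eta\qquad\text{for all unit }y\in\mathbb R^k.\tag{3.6}$$

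Choose them independently and uniformly. We have $\mathbb E(b_j\cdot y)^4\le3$ and $(t-M)_+\le t^2/(4M)$, so each summand has expectation at least $1-\eta/2$. The function $t\mapsto\min\{t^2,M\}$ is $2\sqrt M$-Lipschitz. By symmetrization and the contraction inequality [15, Chapter 4], the expected supremum over $y$ of the downward deviation of the average is at most

$$\frac{4\sqrt M}m\,\mathbb E\Big|\sum_j b_j\Big|\le4\sqrt{Mk/m}\le\eta/2.$$

This proves the claim.

Identify $\mathbb R^n$ with a coordinate subspace of $(\mathbb R^k)^q$ containing $(\mathbb R^{k-1}\times\{0\})^q$. For $x=(y_1,\dots,y_q)$, put

$$u_j(x)=\sum_l(b_j\cdot y_l)\,\xi_l,\qquad R(x)=(1-2\eta)\ell\,|x|^2.$$

By (3.6) and the concavity of $t\mapsto\min\{t,M\}$, applied with the weights $|y_l|^2$,

$$\frac1m\sum_j\min\{\|u_j(x)\|^2,M\}\ge1-\eta\qquad\text{for }|x|=1.\tag{3.7}$$

In particular $R(x)<T(x)$ for $x\neq0$. Apply Proposition 3.2 with $\mathcal U=E$. Its $\delta$ is independent of $n$.

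*Step 2: a light shape for any short list.* Choose $J$ uniformly among the sets of $\ell$ indices. For a fixed $x$, (3.7) and Hoeffding's inequality for sampling without replacement [12] give

$$\mathbb P\Big(\sum_{j\in J}\|u_j(x)\|^2<R(x)\Big)\le e^{-2\eta^2\ell/M^2}.$$

Put $c_\rho=\eta^2\beta/(qM^2)$. By a union bound, any list of $N\le e^{c_\rho n}$ loads admits a set $J$ as in Proposition 3.2(a). Hence $V_N\le(1+\eta)\ell$.

*Step 3: every robust shape is heavy.* Let $\Omega$ satisfy the constraint with bound $(1+\delta)\tau$, and take the sets $\omega_j$ of Proposition 3.2(b). We show that

$$|\Omega|\ge\frac{1-4\eta}{1/\kappa+\eta}\,\ell.\tag{3.8}$$

We may assume $|\Omega|\le\kappa\ell$. At most $\kappa\ell/\vartheta$ indices then have $|\omega_j|>\vartheta$. Let $F\subset\mathbb R^{k-1}\times\{0\}$ be the subspace orthogonal to the corresponding vectors $b_j$. For large $n$,

$$\dim F\ge k-1-\kappa\ell/\vartheta\ge(1-\eta)k.$$

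Sum inequality (b) over the vectors $x$ that have a member of a fixed orthonormal basis of $F$ in one slot and zero in the others. The indices with $|\omega_j|>\vartheta$ contribute nothing. For the others we use $|b_j|^2=k$ and Lemma 3.3. This gives

$$q(1-2\eta)\ell\dim F\le qk\,(1/\kappa+\eta)|\Omega|+qk\,\varepsilon m.$$

Inequality (3.8) follows. Together with Step 2 and the choice of $\eta$, it proves the theorem. ∎

The same construction gives the two remaining lower bounds.

**Theorem 3.6.** *Let $n\ge2$. Then $N(n,\rho)\ge n/\rho$ for every $\rho\ge1$. Moreover, there is $c_n>0$ such that $N(n,\rho)\ge c_n(\rho-1)^{-(n-1)/2}$ for $1<\rho<\kappa$. In particular, $N(n,1)=\infty$.*

*Proof.* For the first bound, fix $\eta\in(0,1)$. Choose unit vectors $b_1,\dots,b_m$ such that every $x\ne0$ satisfies $(b_j\cdot x)^2>(1-\eta)|x|^2$ for some $j$. Apply Proposition 3.2 with $u_j(x)=(b_j\cdot x)u_0$ and $R(x)=(1-\eta)|x|^2$. One full cavity per load gives $V_N\le N+\varepsilon m$. Summing (b) over an orthonormal basis gives $V(\mathcal G)\ge(1-\eta)n-\varepsilon m$. Let $\varepsilon\to0$ and then $\eta\to0$.

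For the second bound it suffices to treat $\rho<7/6$. Choose a linear isometry $y\mapsto v_y$ from $\mathbb R^{n-1}$ into the gradients of harmonic polynomials, with the norm $\|\cdot\|$. These fields solve the Lamé system and have trace-free strain, so they are orthogonal to $u_0$. Fix $\beta>0$ such that $|e(v_y)|_A\le c_1$ on $B$ for $|y|\le2\beta$. Lemma 3.4 gives

$$W_\omega(u_0+v_y)\le|\omega|\qquad\text{if }|y|\le2\beta\text{ and }|\omega|\le2/3.\tag{3.9}$$

Let $h^2=2(\rho-1)<1/3$. The ball of radius $\beta$ in $\mathbb R^{n-1}$ contains $m\ge(\beta/(2h))^{n-1}$ points $b_j$ at mutual distances greater than $2h$. We show that $N(n,\rho)\ge m$, and may assume $m\ge2$. For $x=(x_0,y)\in\mathbb R\times\mathbb R^{n-1}$, set

$$u_j(x)=x_0u_0+v_{y-x_0b_j},\qquad R(x)=(1+h^2)x_0^2.$$

Then $\|u_j(x)\|^2=x_0^2+|y-x_0b_j|^2$, and Proposition 3.2 applies. For each $x$, at most one index satisfies $\|u_j(x)\|^2<R(x)$. A single full cavity therefore serves any $m-1$ loads, and $V_{m-1}\le1+\varepsilon m$.

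Suppose that $\Omega$ is feasible for $\mathcal G$ and $|\Omega|\le4/3$. Choose $j$ with $|\omega_j|$ largest, so that $|\omega_i|\le2/3$ for $i\ne j$. Apply (b) to $x=(1,b_j)$. Using $u_j(x)=u_0$, and (3.9) for the other indices, we find $|\Omega|\ge1+h^2-\varepsilon m(1+4\beta^2)$. This bound also holds if $|\Omega|>4/3$. Since $1+h^2>\rho$, we obtain $V(\mathcal G)>\rho V_{m-1}$ for small $\varepsilon$. ∎

## 4. Shapes with a minimal thickness.

The upper bounds of section 2 use arbitrarily fine perforations. We now fix $r>0$ and take as shapes the subsets of $D$ that are unions of open balls of radius $r$. We assume that $D$ is itself such a union. The compliance is still defined by (1.1), and $V(S)$ and $V_N$ now refer to this class.

We use a theorem of Matoušek [17]. Suppose that any $m$ members of a set system cut its ground set into $o(m^n)$ Venn cells. Then there is $N$ such that every finite subfamily in which any $n$ members intersect can be pierced by $N$ points. This applies to the sets $\{x\in\mathbb S^{n-1}:x\cdot Xx\le-1\}$, with $X$ symmetric, for which the number of cells is $O(m^{n-1})$ [4].

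**Theorem 4.1.** *Let $n\ge2$, and consider shapes that are unions of balls of radius $r$.*

*(i) There is $N$, depending only on $n$, such that $V(\mathcal G)\le nV_N$ in every design problem of dimension $n$.*

*(ii) For every $\rho<n$ and every $N$, some design problem of dimension $n$ satisfies $V(\mathcal G)>\rho V_N$.*

*Proof.* (i) We use the notation of section 2. Each nonempty shape is the open $r$-neighborhood of a compact set $F$ of centers. If such sets converge to $F$ in the Hausdorff metric, the indicators converge outside $\{\operatorname{dist}(\cdot,F)=r\}$. That level set is negligible, since each of its points lies on the boundary of a ball disjoint from it. The class of shapes is thus compact in $\mathrm L^1$.

Fix $v<V(\mathcal G)/n$. The least eigenvalue of $X_\Omega$ equals $\inf\{a_\Omega(u):|Lu|=1\}-1$, so it is upper semicontinuous in $\Omega$. It is negative on the shapes of volume at most $nv$, and hence at most some $-\gamma<0$ there.

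For shapes with $|\Omega|\le v$, consider the compact sets

$$Z_\Omega=\{x\in\mathbb S^{n-1}:x\cdot X_\Omega x\le-\gamma\}.$$

The union of any $n$ such shapes is a shape of volume at most $nv$. By the monotonicity of $X_\Omega$, any $n$ of the sets $Z_\Omega$ intersect. Matoušek's theorem and the compactness of $(\mathbb S^{n-1})^N$ give $N=N(n)$ points piercing all of them. By (2.1), every shape of volume at most $v$ fails for one of the corresponding loads. Hence $V_N\ge v$.

(ii) By scaling, take $r=1$. Let $m=N(n-1)+1$, and let $K$ be a large integer. Denote by $B_{i,l}$ the open unit ball centered at $\frac32(i\mathbf e_1+l\mathbf e_2)$. The design domain is a ladder. Its two rails are

$$P=\bigcup_{l=0}^{2m}B_{0,l},\qquad P'=\bigcup_{l=0}^{2m}B_{K+1,l},$$

and its $j$th rung is $\bigcup_{i=1}^KB_{i,2j}$, for $1\le j\le m$. Only adjacent balls meet, and their boundaries cross transversally, so $D$ is Lipschitz. Clamp a small exposed cap of $B_{0,0}$ and one of $B_{K+1,0}$. Let $\Gamma_{\rm N}$ be another small exposed cap of $B_{0,0}$. Then $P$ satisfies the assumptions of subsection 3.1.

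Let $\Omega_j$ be the union of the rails and rung $j$. Let $U_j\in H$ be a smooth field equal to $\mathbf e_1$ on $B_{0,2j}$ and supported within distance $1/4$ of that ball. We claim that $\gamma=\min_j\Delta_{\Omega_j}(U_j)$ is positive. The infimum in (3.1) is attained, by Korn's inequality on $\Omega_j$. If it were zero, the clamping would force $v=0$ on $P$ and $U_j+v=0$ on the connected set $\Omega_j\setminus\overline P$. The traces of $v$ on the interface would then disagree.

Choose $b_1,\dots,b_m\in\mathbb R^n$ such that any $n$ of them are independent. By compactness, there is $c>0$ such that, for each $x\ne0$, at most $n-1$ indices satisfy $|b_j\cdot x|<c|x|$. Put $U(x)=\sum_j(b_j\cdot x)U_j$ and $\varepsilon=c\sqrt\gamma/4$. Lemma 3.1 gives loads $g(x)$ and responses $w(x)$, linear in $x$, with $a_{D\setminus P}(w(x)-U(x))\le\varepsilon^2|x|^2$. Define

$$Q(x)=a_P(w(x))-4\varepsilon^2|x|^2,\qquad\mathcal G=\{g(x):Q(x)\le1\},\qquad\tau=1.$$

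If $x\neq0$ and $|b_j\cdot x|\ge c|x|$, then $\Delta_{\Omega_j}(w(x))\ge9\varepsilon^2|x|^2$, so $\mathcal C(g(x),\Omega_j)<Q(x)$ by (3.1). Every $x\ne0$ has such an index. It follows that $Q$ is positive definite, $g$ is injective, and $D$ is strictly feasible. Since $m>N(n-1)$, any $N$ loads have such an index in common. Thus

$$V_N\le v_0K+|P|+|P'|,$$

where $v_0$ is the volume of $\{|z|<1,\ |z_1|<3/4\}$.

Say that $\Omega$ *cuts* rung $j$ if it misses the slice $\{|z_1-\frac32i|<\frac12\}$ of that rung for some $2\le i\le K-1$. Suppose that fewer than $n$ rungs are uncut, and choose $x\ne0$ orthogonal to their vectors $b_j$. Extend $U(x)|_P$ along each cut rung by the translation $(b_j\cdot x)\mathbf e_1$, bring it to zero inside the missed slice, and extend it by zero elsewhere. This field belongs to $H$ and has no strain in $\Omega\setminus P$. Hence $\Delta_\Omega(U(x))=0$, and

$$\mathcal C(g(x),\Omega)\ge a_P(w(x))-\varepsilon^2|x|^2>Q(x).$$

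So a shape feasible for $\mathcal G$ leaves at least $n$ rungs uncut.

Finally, consider a unit ball contained in $D$ that meets the $i$th slice of rung $j$. Its center satisfies $|z_1-\frac32i|<\frac32$, and its equatorial section orthogonal to $\mathbf e_1$ must fit in a section of a rung. In this range, these sections have radius less than $1$ except at $z_1=\frac32i$. The ball is therefore $B_{i,2j}$. An uncut rung thus contains $B_{2,2j},\dots,B_{K-1,2j}$, which gives $V(\mathcal G)\ge nv_0(K-2)$. Let $K\to\infty$. ∎

*Remark.* The ladder also applies to the class used in [6], namely the subdomains of $D$ satisfying a uniform cone condition. For a sufficiently small cone parameter, independent of $m$ and $K$, the domains $D$ and $\Omega_j$ belong to that class. A member that meets a slice contains a cone of fixed volume within distance $1/4$ of it. Thus every uncut rung has volume at least a constant times $K$. For every $n$ and $N$, this gives a design problem with $V(\mathcal G)\ge c\,nV_N$, where $c>0$ depends only on $d$ and the cone parameter. For large $n$, the convergence of optimal volumes implied by [6, Theorem 2.7] is therefore not uniform over design problems.

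## 5. Conclusions and perspectives.

For compliance constraints with ellipsoidal loads and no length scale, the curse of dimensionality is present exactly for the factors below $\kappa$. At $\kappa$, the $n$ loads obtained from the multiplier of a convex problem suffice. As the factor tends to $1$, the exponent $(n-1)/2$ suggested by polyhedral approximation in [6] is also the correct one for the optimal volume. A minimal thickness moves the threshold to $n$, and below it no number of load cases works for all design problems.

The lower bounds use specially built domains and loads. The tolerance $\delta$ in Theorem 3.5 comes from Runge approximation and may be extremely small. It remains open whether the exponential growth occurs in a fixed simple geometry, such as a cantilever box. Constraints on the von Mises stress, also treated in [6], are not covered: our arguments use the fact that adding material never increases the compliance, and stress norms lack this property.
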